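\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\dZ}[1]{|#1|_{\mathbb Z}}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\fr}{frac}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{One Observation per Radian:\\ The Critical Domain Volume in Manifold Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Manifold regression describes a multivalued input-output relation by a latent curve, with an exact input and a noisy output. Its existing theory keeps the length of the latent interval, called the domain volume $\eta$, fixed. This paper asks how large $\eta$ can be, relative to the sample size $n$, before the curve can no longer be learned. For winding manifolds, which include spirals and trochoids, we find a sharp critical volume at every fixed noise level, given by an explicit integral over the folds of the curve. Below it, a polynomial-time estimator finds $\eta$ with error $n^{-1+o(1)}$. Above it, no test can tell the sample from a two-dimensional cloud that contains no curve. For the Archimedean spiral sampled with density proportional to the radius, the inputs alone have critical volume exactly $n$, that is, one observation per radian. With a uniform latent variable the critical volume is $\frac12 n\log\log n$, whatever the noise level, so fewer observations than turns suffice. For the spiral, the Hausdorff error of sliced prediction jumps at the threshold from at most $n^{-3/2+o(1)}$ to $n^{-1/2+o(1)}$.
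\end{abstract}

\section{Introduction}
\label{sec:intro}

A regression function assigns one output to each input. The manifold regression model of \citet{LinLin} allows several. It writes the input and the output as functions of a latent variable $t\in[0,\eta]$, adds Gaussian noise to the output only, and predicts by intersecting the fitted curve with a vertical line. The leading example is the Archimedean spiral
\begin{equation}
\label{eq:spiral}
x=\alpha t\cos t,\qquad y=\alpha t\sin t+\varepsilon,\qquad 0\le t\le\eta .
\end{equation}
Lin and Lin observe that a spiral with a large domain volume $\eta$ passes close to every data point. They call this manifold overfitting, penalize $\eta$, and prove consistency for bounded $\eta$ under an identification condition.

Their observation raises the opposite question. Suppose that the true curve does wind many times. How many turns can be learned from $n$ observations? If the spiral has radius one, its turns are $2\pi/\eta$ apart, so noise of fixed variance carries a typical point across a number of turns proportional to $\eta$. As $\eta$ grows, the data come to resemble a cloud spread over the disc.

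Results on manifold learning with noise in every coordinate give little reason for optimism. Under fixed Gaussian noise the minimax Hausdorff error decreases no faster than logarithmically \citep{Genovese}. The method of \citet{Fefferman} tolerates large noise, but it needs the manifold to lie on the boundary of its convex hull, and its sample size is exponential in the squared ratio of noise to reach. \citet{LoKhoo} use moments to recover noisy curves made of finitely many segments. None of these settings has an exactly observed coordinate.

We show that, with an exact input, the answer is a sharp threshold. For a class of winding manifolds we define a \emph{fold information} $\cI$ and prove that the critical domain volume is
\[
K=n\cI/4 .
\]
A fixed fraction below $K$, the domain volume can be estimated with relative error $n^{-2+o(1)}$ (Theorem~\ref{thm:all}). A fixed fraction above $K$, the sample from a curve of unknown volume merges in total variation with a sample from the cloud (Theorem~\ref{thm:nothing}). Sliced prediction on the spiral changes at the same point (Theorem~\ref{thm:prediction}). To our knowledge, manifold regression with a growing domain volume has not been studied before, and even the order of $K$ was unknown.

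The problem is related to several classical ones. Estimation for densities with a fixed number of power singularities is treated by \citet{IH}. Here the number of singularities grows, and each carries a vanishing probability. The search for a hidden period in a set of measurements is studied by \citet{Kendall}, \citet{BKR} and \citet{ChenLeeNegahban}, and threshold effects in frequency estimation are well known \citep{RifeBoorstyn}. Jumps from no recovery to almost perfect recovery were proved for sparse regression by \citet{RXZ} and for Gaussian additive models by \citet{NWZ}. Our lower bound uses the conditional second moment method, as in \citet{Banks} and \citet{NWZ}. Their theorems do not cover the present model, which is not Gaussian additive and whose likelihood ratio against the cloud has infinite variance. The main work is to identify the geometric signal and to control the arithmetic resonances between different volumes.

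Section~\ref{sec:example} explains the mechanism on the spiral. Section~\ref{sec:model} gives the model and the threshold, and Section~\ref{sec:prediction} treats prediction. Section~\ref{sec:cases} evaluates the threshold in examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

\section{An Illustrative Example}
\label{sec:example}

This section is heuristic, and the proofs do not use it. Take $\alpha=1/\eta$ in \eqref{eq:spiral}, let the radius $r=t/\eta$ have density $2r$, and discard the outputs. For large $\eta$ the inputs have approximately the semicircle density $m(x)=\frac2\pi\sqrt{1-x^2}$.

Twice in each turn the spiral has a vertical tangent. We call such a point a \emph{fold}. A fold at radius $r$ adds a spike of height about $\eta^{-1}(8r/s)^{1/2}$ to the input density at distance $s$ from it. Distances $s\gg\eta^{-1}$ blend into the background. When $n$ is of order $\eta$, distances $s\ll\eta^{-2}$ contain no observations. There are $\eta/\pi$ folds per unit radius, so the effective chi-square distance from the semicircle is
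\[
\int_0^1\frac{\eta}{\pi}\,\frac{8r}{\eta^2m(r)}\int_{\eta^{-2}}^{\eta^{-1}}\frac{ds}{s}\,dr=\frac{4\log\eta}{\eta}.
\]
The log-likelihood of the true spiral therefore exceeds that of the semicircle by about $2n\log\eta/\eta$.

This gain has to pay for a search. Placing the folds to within $\eta^{-2}$ requires knowing $\eta$ to within $\eta^{-1}$. There are thus about $\eta^2$ candidates, and the search costs $2\log\eta$. The logarithms cancel, and gain equals cost at $n=\eta$.

The candidates are not independent, however. Two spirals whose volumes are in the ratio $3:5$ share a positive fraction of their folds. A proof must show that such resonances help neither the true candidate nor the false ones.

\section{Winding Manifold Model}
\label{sec:model}

This section defines the critical volume and then establishes the two sides of the threshold.

\subsection{Fold Information}

Let $R$ have density $q$ on $[0,1]$ and let $T=\eta R$. We observe $n$ independent copies of
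\begin{equation}
\label{eq:model}
X=a(R)+b(R)\cos T,\qquad Y=h(R,T)+\varepsilon .
\end{equation}
The noise $\varepsilon$ is independent of $R$ and has the $\mathcal N(0,\sigma^2)$ density $\varphi_\sigma$, with $\sigma>0$ fixed. The functions $a,b,q,h$ are fixed and infinitely differentiable, and $h$ is $2\pi$-periodic in its second argument. Only $\eta$ is unknown for now; Proposition~\ref{prop:unknown} also frees $\alpha$ and $\sigma$ in \eqref{eq:spiral}. Put $c_\pm=a\pm b$, $t_+=0$ and $t_-=\pi$. We assume one of three designs.
\begin{itemize}
\item[(A)] On $[0,1]$, $b$ and $q$ are positive, and $c_+'$ and $c_-'$ do not vanish.
\item[(B)] $a=0$, $b(r)=r$ and $q(r)=2r$.
\item[(C)] $a=0$, $b(r)=r$, $q=1$, and either $h(r,t)=r\sin t$ or $h=0$.
\end{itemize}
Designs (B) and (C) with $h=r\sin t$ are the spiral of radius one. In any design, the choice $h=0$ makes $Y$ pure noise, so it describes the experiment that uses the inputs alone.

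Write $P_\eta$ and $p_\eta$ for the law and density of $(X,Y)$. The \emph{cloud} $P_\infty$, with density $p_\infty$, is obtained by taking $T$ in \eqref{eq:model} uniform on $[0,2\pi]$ and independent of $R$. Let $r_\pm$ be the inverse function of $c_\pm$. For $x\in c_\pm([0,1])$ and $r=r_\pm(x)$, define
\[
A_\pm(x,y)=\frac{q(r)\,\varphi_\sigma\{y-h(r,t_\pm)\}}{\sqrt{\pi b(r)|c_\pm'(r)|}},
\]
and put $A_\pm=0$ for other $x$. In designs (A) and (B), the \emph{fold information} is the finite positive number
\begin{equation}
\label{eq:info}
\cI=\sum_\pm\iint\frac{A_\pm^2}{p_\infty}\,dx\,dy
=\sum_\pm\int_0^1\frac{q(r)^2}{\pi b(r)}\int\frac{\varphi_\sigma\{y-h(r,t_\pm)\}^2}{p_\infty\{c_\pm(r),y\}}\,dy\,dr .
\end{equation}
In design (C) this integral diverges slowly at $r=0$. There we set $\cI=2\log\log n$, which is the asymptotic value of the integral over $r\ge1/n$. The \emph{critical domain volume} is $K=n\cI/4$.

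Throughout, $\eta$ ranges over $\cH=[u_1K,u_2K]$, with $0<u_1<u_2$ fixed. Limits are taken as $n\to\infty$ and are uniform over $\cH$. The symbols $\E_\infty$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the expectation, norm and inner product of $L^2(P_\infty)$.

\subsection{A Fold-Matching Estimator}

Let $\fr$ be the fractional part, taken in $(0,1]$. The phase
\begin{equation}
\label{eq:phase}
\theta_{\pm,\eta}(x)=\fr\left\{\mp\sgn(c_\pm')\,\frac{\eta r_\pm(x)-t_\pm}{2\pi}\right\}
\end{equation}
measures, in units of one turn, the distance from $x$ to the next maximum of the input on its right, or to the next minimum on its left. Put
\[
\delta=K^{-1/\log\log K},\qquad M=K\delta^2,\qquad k(\theta)=(\theta+1/M)^{-1/2}.
\]
Let $d(x)$ be the smaller of $1$ and the distance from $x$ to $\{c_\pm(0),c_\pm(1)\}$, and let $\cB=\{(x,y):d(x)\ge\delta,\ |y|\le\log\log K\}$. The template for the volume $\eta$ is
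\[
f_\eta=\bar f_\eta-\E_\infty\bar f_\eta,\qquad
\bar f_\eta=\eta^{-1/2}\,\one_{\cB}\sum_\pm\frac{A_\pm}{p_\infty}\,k(\theta_{\pm,\eta}),
\]
and its score is
\[
S_\eta=\sum_{j=1}^nf_\eta(X_j,Y_j)-\frac{V_\eta}2,\qquad V_\eta=\frac{4K}{\eta}\log K .
\]
The \emph{fold-matching estimator} $\hat\eta$ maximizes $S_\eta$ over the grid $\cH\cap K^{-1}\mathbb Z$. It uses $O(nK^2)$ template evaluations.

\begin{lemma}
\label{lem:approx}
We have $\sup|f_\eta|=o(1/\log K)$ and $n\|f_\eta\|^2=V_\eta+o(\log K)$. Moreover, there are functions $g_\eta\ge-1$ such that
\[
n\,\E_\infty|p_\eta/p_\infty-1-g_\eta|\to0,\qquad
n\|g_\eta-f_{\eta'}\|^2=o(\log K)\quad\text{whenever }|\eta-\eta'|\le1/K .
\]
\end{lemma}

Lemma~\ref{lem:approx} says that the template carries almost all of the information in the likelihood. The next lemma describes when two templates can be confused. Write $\cor(\eta,\eta')=n\langle f_\eta,f_{\eta'}\rangle/\sqrt{V_\eta V_{\eta'}}$.

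\begin{lemma}
\label{lem:resonance}
Fix $\tau\in(0,1/4)$. For large $n$, if $\cor(\eta,\eta')\ge\beta$ with $2\tau\le\beta\le1$, then there are positive integers $l_1,l_2\le K^\tau$ such that
\[
|\eta'/\eta-l_1/l_2|\le K^{-1-\beta+2\tau}.
\]
If $\beta\ge0.9$, one can take $l_1=l_2$.
\end{lemma}

\begin{theorem}
\label{thm:all}
If $u_2<1$, then for every $\epsilon>0$,
\[
\sup_{\eta\in\cH}P_\eta^n\bigl(|\hat\eta-\eta|>K^{-1+\epsilon}\bigr)\to0 .
\]
\end{theorem}

Below the critical volume, the estimator thus determines the total angle to a vanishing fraction of one turn. It does so without assigning any observation to a branch.

\subsection{Beyond the Critical Volume}

The converse needs a finer statement about typical pairs of volumes. The functions $g_\eta$ are those constructed in the proof of Lemma~\ref{lem:approx}.

\begin{lemma}
\label{lem:typical}
If $\eta$ and $\eta'$ are independent and uniform on $\cH$, then
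\[
\E\min\bigl\{\exp(n\langle g_\eta,g_{\eta'}\rangle),\,K^{1/30}\bigr\}\le1+o(1).
\]
\end{lemma}

\begin{theorem}
\label{thm:nothing}
Let $u_1>1$ and let $\eta$ be uniform on $\cH$. Then
\[
\Bigl\|\frac1{|\cH|}\int_{\cH}P_\eta^n\,d\eta-P_\infty^n\Bigr\|_{\mathrm{TV}}\to0 .
\]
Moreover, $\limsup_n\mathbb P(|\tilde\eta-\eta|\le\epsilon K)\le2\epsilon/(u_2-u_1)$ for every estimator $\tilde\eta$ and every $\epsilon>0$.
\end{theorem}

For $2\epsilon\le u_2-u_1$, the last bound is attained by ignoring the data and reporting the midpoint of $\cH$. Theorems~\ref{thm:all} and~\ref{thm:nothing} therefore leave no range of $\eta/K$ in which the curve can be detected but not recovered. The next proposition shows that the exact input is essential.

\begin{proposition}
\label{prop:noisy}
Add independent Gaussian noise of fixed positive variance to $X$, under both $P_\eta$ and $P_\infty$. The chi-square divergence of the first law from the second is then $O(\eta^{-2})$. Hence the two cannot be told apart when $\eta/\sqrt n\to\infty$, even if $\eta$ is known.
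\end{proposition}

\section{Manifold Prediction}
\label{sec:prediction}

Consider the spiral of radius one, in design (B) or (C). The sliced prediction set of \citet{LinLin} is
\[
\cF_\eta(x)=\{t\sin t/\eta:\ 0\le t\le\eta,\ t\cos t=\eta x\}.
\]
For fixed $0<|x|<1$, its cardinality is of order $K$. Let $d_H$ denote the Hausdorff distance.

\begin{theorem}
\label{thm:prediction}
Fix $0<|x|<1$ and let $\eta$ be uniform on $\cH$.

(i) If $u_2<1$ and $\epsilon>0$, then with probability tending to one, $\cF_{\hat\eta}(x)$ and $\cF_\eta(x)$ have the same cardinality and $d_H\{\cF_{\hat\eta}(x),\cF_\eta(x)\}\le K^{-3/2+\epsilon}$.

(ii) If $u_1>1$ and $\epsilon_n\to0$, then every estimator $\widetilde\cF$ with nonempty compact values satisfies $\mathbb P[d_H\{\widetilde\cF,\cF_\eta(x)\}\le\epsilon_nK^{-1/2}]\to0$. The chord $\{z:x^2+z^2\le1\}$ has error $O(K^{-1/2})$.
\end{theorem}

Below the threshold, every admissible output is thus found individually. Above it, no predictor improves in order on the whole chord, which uses no data.

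\section{Case Studies}
\label{sec:cases}

\subsection{Spiral Sampled in Proportion to the Radius}

Design (B) is asymptotically uniform in arc length, and the noiseless cloud is uniform on the disc. For the inputs alone, \eqref{eq:info} gives
\[
\cI=4\int_0^1\frac{r\,dr}{\sqrt{1-r^2}}=4,\qquad\text{so that}\qquad K=n .
\]
Slightly more than one observation per radian therefore suffices, however the outputs are corrupted. When the Gaussian outputs are used, the substitution $s=\sqrt{1-r^2}$ gives
\[
\frac Kn=2\int_0^1s\int\frac{\varphi_\sigma(y)^2}{\int_{-s}^s\varphi_\sigma(y-z)\,dz}\,dy\,ds .
\]
The denominator has integral $2s$ in $y$, and it lies between $2s\,e^{-1/(2\sigma^2)}\varphi_\sigma(y)$ and $1$. Hence $\max\{1,(2\sqrt\pi\sigma)^{-1}\}\le K/n\le e^{1/(2\sigma^2)}$.

\subsection{Spiral with a Uniform Latent Variable}

In design (C), $K=\frac12n\log\log n$. This value does not depend on $\sigma$, and it is unchanged when the outputs are discarded. The number of observations needed per turn tends to zero. The reason is that the inner turns are sampled as often as the outer ones, while their folds are sharper.

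In both spiral designs, the threshold persists when all the parameters of \eqref{eq:spiral} are unknown. Theorem~\ref{thm:nothing} applies a fortiori, and the following proposition gives the other side.

\begin{proposition}
\label{prop:unknown}
In \eqref{eq:spiral}, let $t/\eta$ have density $2r$ or $1$. Let the radius $\rho=\alpha\eta$ and the noise level $\sigma$ be fixed, and let $K$ be the critical volume of the unit spiral with noise level $\sigma/\rho$. If $u_2<1$, there is an estimator $\hat\alpha$, which uses neither $\rho$ nor $\sigma$, such that $\mathbb P(|\hat\alpha/\alpha-1|>K^{-2+\epsilon})\to0$ for every $\epsilon>0$, uniformly in $\eta\in\cH$.
\end{proposition}

\subsection{Prolate Trochoid}

Take $a(r)=Lr$, $b=q=1$ and $h=-\cos t$. This is a prolate trochoid whose centre advances a total distance $L$, and it falls under design (A). Its self-intersections need no special treatment. The input density of the cloud at $c_+(r)$ is $(\pi L)^{-1}\arccos[\max\{-1,1-L(1-r)\}]$, and the other family of folds is symmetric. For $L\ge2$, the inputs alone therefore have critical volume
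\[
K=\frac n2\left(\int_0^\pi\frac{\sin t}{t}\,dt+\frac{L-2}{\pi}\right).
\]

\section{Conclusion}
\label{sec:conclusion}

The domain volume entered manifold regression as a quantity to be penalized. For winding manifolds it also has an exact statistical limit, $K=n\cI/4$, which governs both detection and estimation. At that limit the information comes from the folds, where noise in the output moves a point along the curve.

Three questions are not settled here. The first is the behaviour inside the window $\eta=\{1+o(1)\}K$. The second is the threshold when $\sigma$ decreases with $n$. The third is the cost of further unknown parameters that move the folds, such as a rotation of the spiral.

\appendix
\section{Technical Proofs}

The positive constants $c$ and $C$ may change from line to line. They depend only on the model and on $u_1,u_2$, and all estimates are uniform for $\sigma$ in a compact subset of $(0,\infty)$. We write $\dZ{s}$ for the distance from $s$ to the nearest integer. Note that $n\le CK$, that $n=o(K)$ in design (C), and that $\delta=K^{-o(1)}$ tends to zero faster than any power of $1/\log K$.

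\subsection{Expansion of the Density}

For $\theta\in(0,1]$ and $z>0$, put
\[
Z_z(\theta)=\sum_{j\ge0:\ j+\theta<z}(j+\theta)^{-1/2}-2\sqrt z,\qquad Z=\lim_{z\to\infty}Z_z .
\]
The limit is the Hurwitz zeta function at $1/2$. It is decreasing, $Z(\theta)-\theta^{-1/2}$ is bounded, and $\int_0^1Z=0$. Comparison of the sum with an integral gives
\begin{equation}
\label{eq:Z}
|Z_z(\theta)-Z(\theta)|\le C\theta^{-1/2}\min(1,z^{-1/2}).
\end{equation}
Corrections of this kind to singular Riemann sums go back to \citet{Navot}.

Suppose that $b>0$ and $c_\pm'\ne0$ on an interval $[r_0,r_1]$. Extend $a$ and $b$ smoothly to a closed interval $U$, containing $[r_0,r_1]$ in its interior, on which this remains true. For $s\in U$ and large $\eta$, the function
\[
\xi_\pm(s,t)=a(s+t/\eta)\pm b(s+t/\eta)\cos t
\]
has exactly one critical point in $|t|\le2\pi/3$. It is nondegenerate and lies at $t=O(1/\eta)$. The critical value $c_\pm^*(s)$ satisfies $c^*_\pm-c_\pm=O(\eta^{-2})$ in $C^2(U)$. Define the exact phase $\theta_\pm^*(x)$ by \eqref{eq:phase}, with the inverse of $c_\pm^*$ in place of $r_\pm$. For $x\notin c^*_\pm(U)$, set $\theta^*_\pm(x)=\fr(\eta x)$.

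Let $\chi_+$ and $\chi_-$ be smooth, nonnegative and $2\pi$-periodic, with sum $1$, and with $\chi_\pm$ supported at distance less than $2\pi/3$ from $t_\pm+2\pi\mathbb Z$. Let $G(r,t)$ be defined for $r\in[r_0,r_1]$ and $2\pi$-periodic in $t$. Define $\Delta_G^\pm(x)$ as the density of the input under the measure $\chi_\pm(\eta r)G(r,\eta r)\,dr$, minus its density under $\chi_\pm(t)G(r,t)\,dr\,dt/2\pi$. Put $A^G_\pm(x)=G(r,t_\pm)\{\pi b(r)|c'_\pm(r)|\}^{-1/2}$ at $r=r_\pm(x)$, with $G$ extended by zero. Let $d_G(x)$ be the smallest of $1$ and the distances from $x$ to $c_+(r_l)$ and $c_-(r_l)$, over those ends $r_l$ at which $G(r_l,\cdot)\not\equiv0$.

\begin{lemma}
\label{lem:expansion}
If $|G|\le1$ and $G$ is $1$-Lipschitz, then for large $\eta$ and almost every $x$,
\[
\bigl|\Delta_G^\pm-\eta^{-1/2}A_\pm^GZ(\theta_\pm^*)\bigr|\le C\eta^{-1/2}(1+\eta d_G)^{-1/4}(\theta_\pm^*)^{-1/2}.
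\]
\end{lemma}

\begin{proof}
We treat the sign $+$ and drop it; the other sign is symmetric. By the Morse lemma with parameters, $\xi(s,t)=c^*(s)-v^2$, where $v$ is smooth in $(1/\eta,s,t)$ and $\partial_tv\ge c$. At $v=0$ we have $\partial_vt=\sqrt{2/b(s)}+O(1/\eta)$. Put $H(s,v)=\chi(t)G(s+t/\eta,t)\,\partial_vt$, extended by zero. The image of $\chi G\,dt$ under $\xi(s,\cdot)$ has density at $x$ equal to
\[
\psi(s)=\frac{H(s,v)+H(s,-v)}{2v},\qquad v=\sqrt{c^*(s)-x},
\]
if $c^*(s)>x$, and equal to $\psi(s)=0$ otherwise. The substitution $r=s+t/\eta$ gives
\[
\Delta_G(x)=\frac1\eta\sum_{j}\psi(2\pi j/\eta)-\frac1{2\pi}\int\psi(s)\,ds .
\]
The numerator of $\psi$ has at most four jumps, because the level set of $x$ meets each of the lines $r=r_0$ and $r=r_1$ at most twice. If $x\notin c^*(U)$, then $v\ge c$ wherever $\psi\ne0$. In that case $\psi$ has total variation at most $C$, so $\Delta_G=O(1/\eta)$, while $A^G=0$.

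Now let $x=c^*(s_0)$. On the side of $s_0$ where $c^*(s)>x$, put $z=\eta|s-s_0|/2\pi$. The nodes $s=2\pi j/\eta$ become $z=\theta^*,1+\theta^*,\dots$, and $\psi/\eta=(\eta z)^{-1/2}B(z)$, where
\[
B(z)=\frac{H(s,v)+H(s,-v)}{2\sqrt{2\pi}}\left|\frac{s-s_0}{c^*(s)-c^*(s_0)}\right|^{1/2}.
\]
The function $B$ is bounded and vanishes for $z>C\eta$. Its jumps lie at $z\ge c\eta d_G-C$. Between jumps it is Lipschitz in $v$, so $|B'(z)|\le C(\eta z)^{-1/2}$. Summation by parts gives $\Delta_G=-\eta^{-1/2}\int Z_z(\theta^*)\,dB(z)$. By \eqref{eq:Z},
\begin{align*}
|\eta^{1/2}\Delta_G-B(0+)Z(\theta^*)|&\le C(\theta^*)^{-1/2}\int\min(1,z^{-1/2})\,|dB(z)|\\
&\le C(\theta^*)^{-1/2}\{\eta^{-1/2}\log\eta+(1+\eta d_G)^{-1/2}\}.
\end{align*}
Finally, $B(0+)-A^G$ is always $O(1)$, and it is $O(1/\eta)$ when $\eta d_G\ge C$.
\end{proof}

We now apply the lemma to the three designs. Write $p_\eta-p_\infty=\Delta^++\Delta^-$, where $\Delta^\pm=\Delta_G^\pm$ for $G=q(r)\varphi_\sigma\{y-h(r,t)\}$. Let $\mathcal X=[\min c_-,\max c_+]$. For the integers $i\ge0$ such that $J_i=2^{-i}K$ exceeds a large constant, put
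\[
D_i=\{x\in\mathcal X:2^{-i-1}<d(x)\le2^{-i}\}.
\]
Sums over $i$ run over these integers, and $D_*$ denotes the rest of $\mathcal X$. Let $W(x,y)=w(x)e^{C|y|}\varphi_\sigma(y)$, where $w(x)=|x|^{-1/2}$ in design (C) and $w=1$ otherwise. Then $A_\pm\le CW$. We claim that, on $D_i$,
\begin{equation}
\label{eq:expansion}
\bigl|\Delta^\pm-\eta^{-1/2}A_\pm Z(\theta^*_\pm)\bigr|\le\frac{CJ_i^{-1/4}W}{\sqrt{K\theta_\pm^*}},\qquad
|\Delta^\pm|\le\frac{CW}{\sqrt{K\theta_\pm^*}},
\end{equation}
and that
\begin{equation}
\label{eq:side}
\dZ{\theta_\pm^*-\theta_{\pm,\eta}}\le C/J_i\ \text{ on }D_i\cap c_\pm([0,1]),\qquad
\iint_{D_*\times\mathbb R}|\Delta^\pm|=o(1/n).
\end{equation}
In design (A) this follows directly from Lemma~\ref{lem:expansion}, and the last integral is $O(K^{-3/2})$.

In designs (B) and (C), split $G$ by a smooth dyadic partition of unity into pieces supported in $r/r_*\in(1/2,2)$, where $r_*=1,\frac12,\frac14,\dots$. Dividing $r$ and $x$ by $r_*$ replaces $\eta$ by $r_*\eta$, and it preserves the densities, the main terms and the exact phases of the folds. The lemma therefore applies to each piece with $r_*\eta\ge C$, with $c^*_\pm(s)$ defined for all $s\ge c/\eta$. Apart from the factor $Ce^{C|y|}\varphi_\sigma(y)(\theta^*_\pm)^{-1/2}$, the error on $D_i$ is $q(r_*)(r_*K)^{-3/4}$ for $r_*<1$ and $K^{-1/2}J_i^{-1/4}$ for $r_*=1$. Only pieces with $r_*\ge|x|/2$ contribute, and summing them gives \eqref{eq:expansion}. The phase error is $O\{1/(K|x|)\}$. On $D_*$, each piece with $r_*\eta\ge C$ contributes at most $Cq(r_*)(r_*K)^{-1/2}/K$ to the integral, and the remaining pieces have mass at most $\int_0^{C/K}q$. The total is $O(K^{-3/2})$ in design (B) and $O(1/K)$ in design (C). This proves \eqref{eq:side}.

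Two further bounds are used repeatedly. The input density of the cloud is
\[
m(x)=\frac1\pi\int_{c_-(r)<x<c_+(r)}\frac{q(r)\,dr}{\sqrt{\{c_+(r)-x\}\{x-c_-(r)\}}},
\]
and $p_\infty\ge c\,m(x)e^{-C|y|}\varphi_\sigma(y)$. In design (A), $m$ is bounded below on compact subsets of the interior of $\mathcal X$, and $m\ge c\sqrt d$ near its ends. In designs (B) and (C), $m$ equals $\frac2\pi\sqrt{1-x^2}$ and $\frac1\pi\operatorname{arcosh}(1/|x|)$, respectively. Put $\lambda_i=2^{-i/2}$ in designs (A) and (B), and $\lambda_i=\{(1+i)\log\log K\}^{-1}$ in design (C). Then, for every $F\ge0$,
\begin{equation}
\label{eq:average}
\frac nK\sup_{x\in D_i}\int\frac{W^2}{p_\infty}\,dy\le C2^i\lambda_i,\qquad
\int_{D_i}F(\theta^*_\pm)\,dx\le C2^{-i}\int_0^1F .
\end{equation}
The second bound holds because $D_i$ consists of boundedly many intervals of length at most $C2^{-i}$, and $\theta^*_\pm$ has slope of order $K$. The weights satisfy
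\begin{equation}
\label{eq:lambda}
\sum_i\lambda_i\le C,\qquad\sum_{i:\ 2^{-i}\le2\delta}\lambda_i\to0 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:approx}}

\begin{proof}
On $\cB$ we have $A_\pm/p_\infty\le C\delta^{-1/2}(\log K)^C$. Since $k\le\sqrt M$, it follows that $\sup|f_\eta|\le C\delta^{1/2}(\log K)^C=o(1/\log K)$. Also $\E_\infty\bar f_\eta=O(K^{-1/2})$. Centering therefore changes $n$ times any inner product of templates by $O(1)$.

\emph{Construction of $g_\eta$.} Put $\kappa_i=1/(J_i\log^3K)$ and
\[
g_\eta=\frac1{p_\infty}\sum_i\one_{D_i}\sum_\pm\Delta^\pm\one\{\theta^*_\pm>\kappa_i\}.
\]
Each $\Delta^\pm$ is a difference of nonnegative densities, and the two subtracted densities sum to $p_\infty$. Hence $g_\eta\ge-1$. By \eqref{eq:expansion}, \eqref{eq:average} and the bound $w\le C2^{i/2}$, the part removed on $D_i$ has integral at most
\[
CK^{-1/2}2^{-i/2}\kappa_i^{1/2}=CK^{-1}(\log K)^{-3/2}.
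\]
There are $O(\log K)$ values of $i$. Together with \eqref{eq:side}, this gives $n\E_\infty|p_\eta/p_\infty-1-g_\eta|\to0$. The same bounds give
\begin{equation}
\label{eq:zone}
n\|g_\eta\one_{D_i}\|^2\le C\lambda_i\log(1/\kappa_i).
\end{equation}

\emph{Comparison with the template.} By \eqref{eq:lambda}, \eqref{eq:zone} and the Gaussian decay of $W^2/p_\infty$ in $y$, we have $n\|g_\eta\one_{\cB^c}\|^2=o(\log K)$. On $\cB$ we have $J_i\ge K\delta$, so the error term in \eqref{eq:expansion} also contributes $o(\log K)$. If $|\eta-\eta'|\le1/K$, the change from $\eta^{-1/2}$ to $\eta'^{-1/2}$ is negligible, and $\dZ{\theta^*_\pm-\theta_{\pm,\eta'}}\le1/M$ on $\cB$ by \eqref{eq:side}. By \eqref{eq:average} and \eqref{eq:lambda}, it remains to show that
\[
\int_0^1\ \sup_{\dZ{\theta-\theta^*}\le1/M}\bigl|Z(\theta^*)\one\{\theta^*>\kappa_i\}-k(\theta)\bigr|^2\,d\theta^*=o(\log K).
\]
Where $\dZ{\theta^*}\ge2/M$, the difference is at most $C+CM^{-1}(\theta^*)^{-3/2}$, and this part of the integral is bounded. The rest is at most $C\log\{2/(M\kappa_i)\}+C$, which is $o(\log K)$.

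\emph{Inner products of templates.} The terms that pair $A_+$ with $A_-$ vanish in designs (B) and (C). In design (A) they are supported in a compact subset of the interior of $\mathcal X$, where $\int A_+A_-/p_\infty\,dy\le C$. Cut this set at the $O(K)$ jumps of the two phases. On each piece $(x_1,x_2)$ we have $\theta_{+,\eta}\ge cK(x_2-x)$ and $\theta_{-,\eta'}\ge cK(x-x_1)$, so the integral of $k(\theta_{+,\eta})k(\theta_{-,\eta'})$ over the piece is $O(1/K)$. Changing variables to $r$ in the other terms, we get
\begin{equation}
\label{eq:inner}
n\langle f_\eta,f_{\eta'}\rangle=\frac n{\sqrt{\eta\eta'}}\sum_\pm\int_0^1\nu_\pm(r)\,k(\theta_{\pm,\eta})\,k(\theta_{\pm,\eta'})\,dr+O(1).
\end{equation}
Here $\nu_\pm(r)$ is the $r$-integrand of \eqref{eq:info}, restricted to $(c_\pm(r),y)\in\cB$ and extended by zero.

Give each integer $j$ the sign $(-1)^j$. Let $I_j$ be the $r$-interval of length $2\pi/\eta$ on which the phase of that sign runs from $0$, at $r=\pi j/\eta$, to $1$. Let $\mu_j=|I_j|\sup_{I_j}\nu_\pm$. Then $\mu_j\le C/(K\delta)$, and $\mu_j=0$ unless $|j|\le CK$. We claim that
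\begin{equation}
\label{eq:riemann}
\sum_\pm\int\nu_\pm\sim\cI,\qquad\sum_j|I_j|\operatorname*{osc}_{I_j\cup I_{j+2}}\nu_\pm=o(\cI).
\end{equation}

In designs (A) and (B), $p_\infty$ is continuous where $d>0$. Indeed, it is given by an integral like that for $m$, whose integrand is continuous in $(x,y)$ for almost every $r$ and locally bounded in $L^{3/2}(dr)$. So $\nu_\pm$ converges uniformly to a continuous function on $\{d\ge d_0\}$, for each $d_0>0$. Since $\nu_\pm\le Cd^{-1/2}\one\{d\ge\delta\}$, the other intervals contribute $O(\sqrt{d_0})$. This gives \eqref{eq:riemann}.

In design (C), the conditional law of $h(R,T)$ given $X=x$ under the cloud tends to the point mass at $0$ as $x\to0$. By dominated convergence, $\int\varphi_\sigma^2/p_\infty\,dy\sim1/m(x)\sim\pi/\log(1/|x|)$. Hence
\[
\int\nu_\pm\sim\int_\delta^{1/2}\frac{dr}{r\log(1/r)}\sim\log\log n .
\]
Also, $p_\infty$ decreases in $|x|$: it equals $m(x)\varphi_\sigma(y)$ if $h=0$, and $\int_{x^2+z^2\le1}\varphi_\sigma(y-z)/(2\pi\sqrt{x^2+z^2})\,dz$ otherwise. So $r\nu_\pm(r)$ is monotone on $[\delta,1-\delta]$, and $\nu_\pm$ has total variation $K^{o(1)}$. This again gives \eqref{eq:riemann}.

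Finally, $\int_0^1k^2\sim\log K$. By \eqref{eq:inner} and \eqref{eq:riemann}, $n\|f_\eta\|^2\sim n\cI\log K/\eta=V_\eta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:resonance}}

\begin{proof}
We prove the bounds with $l_2\le K^{o(1)}$ and error $K^{-1-\beta+\tau+o(1)}$. By taking reciprocals, we may then assume that $\gamma=\eta'/\eta\ge1$.

On $I_j$, if $s$ is the phase for $\eta$, the phase for $\eta'$ is $\fr(\gamma s+\omega_j)$, where $2\omega_j\equiv\pm\gamma j\pmod1$. We have
\[
\int_0^1k(s)\,k\{\fr(\gamma s+\omega_j)\}\,ds\le\gamma^{-1/2}\log\min(K,1/\dZ{\gamma j})+C .
\]
To see this, split the integral at the boundedly many points $s_l\in[-1,1]$ where $\gamma s_l+\omega_j$ is an integer. The piece to the right of $s_l$ is at most
\[
\gamma^{-1/2}\int_0^1\frac{ds}{\sqrt{s\{s+|s_l|+1/(\gamma M)\}}}\le\gamma^{-1/2}\log\frac1{|s_l|+1/M}+C .
\]
The smallest $|s_l|$ is at least $\dZ{\gamma j}/(2\gamma)$, and the others are at least $1/(2\gamma)$.

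Put $\ell_j=\log\min(K,1/\dZ{\gamma j})/\log K\in[0,1]$, and call $\mu_j/\cI$ the weight of $j$. By \eqref{eq:riemann} the weights sum to $1+o(1)$, and by \eqref{eq:inner},
\begin{equation}
\label{eq:weights}
\beta\le\cor(\eta,\eta')\le\gamma^{-1/2}\sum_j\frac{\mu_j}{\cI}\,\ell_j+o(1).
\end{equation}
Hence the set $\mathcal J=\{j:\mu_j>0,\ \ell_j\ge\beta-\tau\}$ has weight at least $\tau/2$, and so $|\mathcal J|\ge K^{1-o(1)}$. Its elements lie in an interval of length $N\le CK$ and satisfy $\dZ{\gamma j}\le\epsilon_0$, where $\epsilon_0=K^{-\beta+\tau}$.

We now use a classical argument of Vinogradov; see also \citet{GreenTao}. Two elements of $\mathcal J$ differ by some $l_2\le K^{o(1)}$, so $\vartheta=\dZ{l_2\gamma}\le2\epsilon_0$. Suppose that $\vartheta>0$. Along a residue class modulo $l_2$, the number $\gamma j$ moves modulo $1$ in steps of length $\vartheta$. It enters $[-\epsilon_0,\epsilon_0]$ at most $N\vartheta/l_2+2$ times, and each visit contains at most $4\epsilon_0/\vartheta$ terms. Therefore
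\[
|\mathcal J|\le4\epsilon_0N+8l_2\epsilon_0/\vartheta .
\]
The first term is $O(K^{1-\tau})$, so $\vartheta/l_2\le16\epsilon_0/|\mathcal J|$. This also holds if $\vartheta=0$. It proves the first assertion, with $l_1$ the integer nearest to $l_2\gamma$.

Let $\beta\ge0.9$. Then \eqref{eq:weights} gives $\gamma\le5/4$, and it shows that $\{j:\ell_j\ge1/2\}$ has weight at least $0.8-o(1)$. By \eqref{eq:riemann}, $\sum_j|\mu_{j+2}-\mu_j|=o(\cI)$, so a set that contains no pair $j,j+2$ has weight at most $1/2+o(1)$. Hence $\dZ{2\gamma}\le2K^{-1/2}$, which forces $\gamma-1\le K^{-1/2}$. Thus $|l_1/l_2-1|<1/l_2$, and $l_1=l_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Let $Q_\eta=(1+g_\eta)P_\infty$. By Lemma~\ref{lem:approx}, $\|Q_\eta^n-P_\eta^n\|_{\mathrm{TV}}\to0$, so we may work with the nonnegative measure $Q_\eta^n$. Let $\eta_0\in\cH$ satisfy $|\eta_0-\eta|\le1/K$. Let $F$ be a linear combination of two templates, with coefficients in $[-1,1]$. Since $\sup|F|\to0$, we have $e^F=1+F+\{1/2+o(1)\}F^2$ and $\E_\infty|g_\eta|F^2=o(\|g_\eta\|\|F\|)$. Also $\E_\infty F=0$ and $\E_\infty g_\eta=o(1/n)$. Lemma~\ref{lem:approx} therefore gives
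\begin{equation}
\label{eq:mgf}
\{\E_\infty(1+g_\eta)e^F\}^n\le\exp\Bigl\{n\langle f_{\eta_0},F\rangle+\frac n2\|F\|^2+o(\log K)\Bigr\}.
\end{equation}
Take $F=\pm sf_{\eta_0}$ with a small fixed $s>0$. Markov's inequality gives, for every $\tau>0$,
\begin{equation}
\label{eq:concentration}
Q_\eta^n\bigl(|S_{\eta_0}-V_{\eta_0}/2|>\tau\log K\bigr)\to0 .
\end{equation}

Now let $\eta_0$ be a grid point. Assume that $\epsilon<0.2$, and let $\tau$ be small in terms of $\epsilon,u_1,u_2$. We show that, for any fixed $C_0$, with probability tending to one
\begin{equation}
\label{eq:margin}
S_{\eta'}<S_{\eta_0}-C_0\quad\text{for all grid points $\eta'$ with }\cor(\eta_0,\eta')<1-\epsilon/2 .
\end{equation}
The last assertion of Lemma~\ref{lem:resonance} then gives $|\hat\eta-\eta_0|\le CK^{-1+\epsilon/2+2\tau}$, which proves the theorem.

First let $\cor(\eta_0,\eta')<2\tau$. By \eqref{eq:mgf} with $F=f_{\eta'}$, we have $\int e^{S_{\eta'}}dQ_\eta^n\le K^{8\tau/u_1+o(1)}$. There are $O(K^2)$ grid points and $2/u_2>2$. So with probability tending to one, all these scores are below $(2/u_2-2\tau)\log K$. By \eqref{eq:concentration}, $S_{\eta_0}\ge(2/u_2-\tau)\log K$.

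Next let $\cor(\eta_0,\eta')\in[\beta,\beta+\tau)$, where $2\tau\le\beta<1-\epsilon/2$. By Lemma~\ref{lem:resonance} there are at most $K^{1-\beta+5\tau}$ such grid points. For each of them, \eqref{eq:mgf} with $F=(f_{\eta'}-f_{\eta_0})/2$ gives
\begin{align*}
Q_\eta^n(S_{\eta'}\ge S_{\eta_0}-C_0)&\le\exp\bigl\{-\tfrac18(V_{\eta_0}+V_{\eta'}-2n\langle f_{\eta_0},f_{\eta'}\rangle)+o(\log K)\bigr\}\\
&\le K^{-(1-\beta-\tau)/u_2+o(1)}.
\end{align*}
The union bound tends to zero for small $\tau$, because $u_2<1$ and $1-\beta>\epsilon/2$. Finitely many values of $\beta$ cover the range, and \eqref{eq:margin} follows.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:typical}}

\begin{proof}
We first show that, if $J_i\ge\log^6K$, then for every fixed $f\in L^2(P_\infty)$,
\begin{equation}
\label{eq:weak}
\E|\langle f,g_{\eta'}\one_{D_i}\rangle|\le CJ_i^{-1/4}(\lambda_i\log J_i/n)^{1/2}\|f\| .
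\end{equation}
Here $\log(1/\kappa_i)\le2\log J_i$. The error term in \eqref{eq:expansion} obeys this bound by the Cauchy--Schwarz inequality and \eqref{eq:average}. It remains to treat $\eta'^{-1/2}(A/p_\infty)Z(\theta^*)\one\{\theta^*>\kappa_i\}$ for one sign, which we drop.

Let $\widetilde Z$ be the function $Z(\theta)\one\{\theta>J_i^{-1/2}\}$ minus its mean, which is $O(J_i^{-1/4})$. Fix $x\in D_i$ with $A\ne0$. Then $r_\pm(x)\ge c2^{-i}$, so $\theta_{\eta'}(x)$ has a density bounded by $2$ when $\eta'$ is uniform on $\cH$. The function $Z\one\{\theta>\kappa_i\}$ has total variation at most $C\kappa_i^{-1/2}$ on the circle. By \eqref{eq:side},
\[
\E\bigl|Z(\theta^*)\one\{\theta^*>\kappa_i\}-\widetilde Z(\theta_{\eta'})\bigr|\le CJ_i^{-1}\kappa_i^{-1/2}+CJ_i^{-1/4}\le CJ_i^{-1/4}.
\]
Since $K^{-1/2}\iint_{D_i\times\mathbb R}|f|A\le C(\lambda_i/n)^{1/2}\|f\|$, we may replace $Z(\theta^*)\one\{\theta^*>\kappa_i\}$ by $\widetilde Z(\theta_{\eta'})$.

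The resulting inner product is $\eta'^{-1/2}\int\Phi(r)\widetilde Z(\theta_{\eta'})\,dr$, where $\Phi(r)=|c_\pm'(r)|\one_{D_i}\int fA\,dy$ at $x=c_\pm(r)$. By \eqref{eq:average}, $\int\Phi^2\le C2^i\lambda_i(K/n)\|f\|^2$. The function $\widetilde Z$ has mean zero and total variation at most $CJ_i^{1/4}$, so its $l$th Fourier coefficient is at most $CJ_i^{1/4}/|l|$. By Plancherel's theorem,
\[
\E\Bigl|\int\Phi(r)e^{\mathrm il\eta'r}\,dr\Bigr|^2\le\frac C{K|l|}\int\Phi^2,\qquad l\ne0 .
\]
Summing over $l$ gives the bound $CK^{-1/2}J_i^{1/4}(2^i\lambda_i/n)^{1/2}\|f\|$, which equals $CJ_i^{-1/4}(\lambda_i/n)^{1/2}\|f\|$. This proves \eqref{eq:weak}.

Put $\Omega_i=n|\langle g_\eta,g_{\eta'}\one_{D_i}\rangle|$. By \eqref{eq:zone}, and by \eqref{eq:weak} with $f=g_\eta\one_{D_i}$,
\[
\Omega_i\le C\lambda_i\log(1/\kappa_i)\quad\text{always},\qquad\E\,\Omega_i\le C\lambda_iJ_i^{-1/5}\quad\text{if }J_i\ge\log^6K .
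\]
We split the indices into three groups.

There are $O(\log\log K)$ indices with $J_i<\log^6K$. For these, $\lambda_i\le C/\log K$ and $\log(1/\kappa_i)=O(\log\log K)$, so their $\Omega_i$ sum to $o(1)$.

For the indices with $\log^6K\le J_i<\sqrt K$, the sum $\Lambda=\sum\lambda_i$ tends to zero by \eqref{eq:lambda}. Convexity and the inequality $e^s\le1+se^s$ give
\[
\E\,e^{\sum\Omega_i}\le\sum\frac{\lambda_i}\Lambda\,\E\,e^{\Lambda\Omega_i/\lambda_i}\le1+\sum J_i^{C\Lambda}\,\E\,\Omega_i\le1+C\Lambda .
\]

For the indices with $J_i\ge\sqrt K$, the sum of the $\Omega_i$ has mean $O(K^{-1/10})$. It exceeds $K^{-1/20}$ with probability $O(K^{-1/20})$, and this event contributes $O(K^{1/30-1/20})$ to the expectation in the lemma. The three bounds together complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nothing}}

\begin{proof}
Choose $\tau>0$ with $9\tau\le1/30$ and $8\tau<1-1/u_1$. Put
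\[
L_\eta=\one\{S_\eta\le V_\eta/2+\tau\log K\}\prod_{j=1}^n\{1+g_\eta(X_j,Y_j)\},\qquad\bar L=\frac1{|\cH|}\int_{\cH}L_\eta\,d\eta .
\]
By Lemma~\ref{lem:approx} and \eqref{eq:concentration} with $\eta_0=\eta$, the function $\bar L$ differs from the likelihood ratio of the mixture by $o(1)$ in $L^1(P_\infty^n)$. In particular $\E_\infty\bar L\to1$. It suffices to prove that $\E_\infty\bar L^2\le1+o(1)$. This second moment is the average of $\E_\infty L_\eta L_{\eta'}$ over independent uniform $\eta$ and $\eta'$.

If $\cor(\eta,\eta')<2\tau$, drop the indicators. This gives $\E_\infty L_\eta L_{\eta'}\le\exp\{n\langle g_\eta,g_{\eta'}\rangle+o(1)\}$, and $n\langle g_\eta,g_{\eta'}\rangle\le9\tau\log K$ by Lemma~\ref{lem:approx}. By Lemma~\ref{lem:typical}, these pairs contribute at most $1+o(1)$.

For the other pairs, put $F=-(f_\eta+f_{\eta'})/2$. The product of the two indicators is at most $K^\tau\exp\{\sum_jF(X_j,Y_j)+(V_\eta+V_{\eta'})/2\}$. The expansion that gave \eqref{eq:mgf} also gives
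\[
\{\E_\infty(1+g_\eta)(1+g_{\eta'})e^F\}^n\le\exp\Bigl\{n\langle f_\eta,f_{\eta'}\rangle+n\langle f_\eta+f_{\eta'},F\rangle+\frac n2\|F\|^2+o(\log K)\Bigr\}.
\]
Consequently,
\[
\E_\infty L_\eta L_{\eta'}\le K^{\tau+o(1)}\exp\Bigl\{\frac{V_\eta+V_{\eta'}}8+\frac n4\langle f_\eta,f_{\eta'}\rangle\Bigr\}\le K^{\{1+\cor(\eta,\eta')\}/u_1+2\tau}.
\]
For $2\tau\le\beta\le1$, Lemma~\ref{lem:resonance} shows that $\cor(\eta,\eta')\in[\beta,\beta+\tau)$ has probability at most $K^{-1-\beta+5\tau}$. These pairs contribute at most $K^{-(1+\beta)(1-1/u_1)+8\tau}$, which tends to zero. Since $\cor\le1+o(1)$, finitely many values of $\beta$ suffice. This proves the first assertion.

For the second, divide $\cH$ into $N$ equal intervals $\cH_l$ and apply the first assertion to each. Then
\[
\mathbb P(|\tilde\eta-\eta|\le\epsilon K)\le\frac1N\sum_lP_\infty^n\{\operatorname{dist}(\tilde\eta,\cH_l)\le\epsilon K\}+o(1)\le\frac{2\epsilon}{u_2-u_1}+\frac2N+o(1).
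\]
Letting $N\to\infty$ completes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:noisy}}

\begin{proof}
Let $\varphi$ be the joint density of the two noises, and put $G(r,t)=q(r)\varphi\{x-a(r)-b(r)\cos t,\ y-h(r,t)\}$. The two densities at $(x,y)$ are $\int G(r,\eta r)\,dr$ and $\iint G\,dr\,dt/2\pi$. Comparing them one turn at a time shows that they differ by at most
\[
C\eta^{-1}\sup(|G|+|\partial_rG|)\le C\eta^{-1}e^{C(|x|+|y|)}\varphi(x,y).
\]
The second density is at least $ce^{-C(|x|+|y|)}\varphi(x,y)$. So the divergence is $O(\eta^{-2})$, and for $n$ observations it is at most $\exp(Cn/\eta^2)-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:prediction}}

\begin{proof}
Constants in this proof may depend on $x$.

(i) Fix a small $\tau>0$. With probability tending to one,
\[
|\hat\eta-\eta|\le K^{-1+\tau},\qquad\operatorname{dist}(\eta x,\pi\mathbb Z)\ge K^{-\tau},\qquad|\cos\eta-x|\ge K^{-1/2}.
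\]
Let $\eta'$ move from $\eta$ to $\hat\eta$, and let $t\in[0,\eta']$ solve $t\cos t=\eta'x$. Then $t\ge cK$, and $t\ne\eta'$ because $\cos\eta'\ne x$. Suppose that $t|\sin t|\le K^{1/2-\tau}$. Then $t$ is within $CK^{-1/2}$ of $\pi\mathbb Z$, and $t-\eta'|x|=t^2\sin^2t/(t+\eta'|x|)\le CK^{-2\tau}$. This contradicts the bound on $\operatorname{dist}(\eta x,\pi\mathbb Z)$. Hence $|(t\cos t)'|\ge K^{1/2-\tau}/2$ at every root.

By the implicit function theorem, the number of roots is constant, and each root moves by $O(K^{-3/2+2\tau})$. The same bound holds for its output $t\sin t/\eta'$. Distinct roots have distinct outputs, since the spiral is injective.

(ii) A point $(x,z)$ of the disc lies on the spiral exactly when
\[
\eta\sqrt{x^2+z^2}-\arctan(z/x)\in t_{\sgn x}+2\pi\mathbb Z .
\]
The left side varies by more than $2\pi$ on every $z$-interval of length $CK^{-1/2}$, which proves the claim about the chord. For $z=K^{-1/2}s$ with $s$ bounded, it equals $\eta|x|+(\eta/K)s^2/(2|x|)+o(1)$. Take any sequence along which $\eta/K\to u$ and $\eta|x|$ converges modulo $2\pi$. Then $\sqrt K\cF_\eta(x)$ converges locally in $(0,\infty)$ to a set whose squares form an infinite arithmetic progression with difference $4\pi|x|/u$. This set determines $u$. By passing to subsequences, we see that $d_H\{\cF_\eta(x),\cF_{\eta'}(x)\}=o(K^{-1/2})$ implies $\eta-\eta'=o(K)$.

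Divide $\cH$ into $N$ equal intervals $\cH_l$. For large $n$, at most two of the events
\[
\inf_{\eta\in\cH_l}d_H\{\widetilde\cF,\cF_\eta(x)\}\le\epsilon_nK^{-1/2},\qquad l=1,\dots,N,
\]
can occur together. Theorem~\ref{thm:nothing}, applied to each $\cH_l$, bounds the probability in (ii) by $2/N+o(1)$. Now let $N\to\infty$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unknown}}

\begin{proof}
Reserve a fraction $\epsilon_1<1-u_2$ of the sample. On it, let $\hat\rho$ be the maximum of $|X_j|$ and let $\hat\sigma^2$ be the mean of $Y_j^2-X_j^2$. For small $s\ge C/\eta$ we have $\mathbb P(|X|\ge\rho-s)\ge cs^{3/2}$. So $0\le\rho-\hat\rho\le n^{-3/5}$ with probability tending to one. Also $\E(Y^2-X^2)=\sigma^2+O(1/\eta)$, so $\hat\sigma-\sigma=O_p(n^{-1/2})$.

Divide the other observations by $\hat\rho$ and compute $\hat\eta$ from them with noise level $\hat\sigma/\hat\rho$. The corresponding critical volume is $K'=\{1-\epsilon_1+o_p(1)\}K$. Use the range $[u_1K'/2,u_3K']$, where $u_2/(1-\epsilon_1)<u_3<1$. With probability tending to one it contains $\eta_1=\hat\rho/\alpha$. Set $\hat\alpha=\hat\rho/\hat\eta$. It suffices to show that $|\hat\eta-\eta_1|\le K^{-1+\epsilon/2}$ with probability tending to one.

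Condition on the reserved sample. When $\hat\sigma-\sigma=O(n^{-1/2})$, the Gaussian noise vectors with these two standard deviations are contiguous. We may therefore assume that the noise level is $\hat\sigma$. Given $T\le\eta_1$, a rescaled observation has law $P_{\eta_1}$. Replace each observation with $T>\eta_1$ by a fresh draw from $P_{\eta_1}$. This produces a sample to which \eqref{eq:margin} applies, so it remains to show that every score changes by a bounded amount.

An observation is replaced with probability $O(n^{-3/5})$. On $|x|\le1-\delta$, the branches with $T>\eta_1$ have slope $|dx/dt|\ge\sqrt\delta/2$, so they contribute at most $K^{-3/5+o(1)}$ to the input density. Hence $\E|f_{\eta'}|\one\{T>\eta_1\}\le K^{-11/10+o(1)}$ for each grid point $\eta'$. For a fresh draw, Lemma~\ref{lem:approx} gives $\E|f_{\eta'}|\le K^{-1/2+o(1)}$.

The absolute changes $e_j$ in the terms of $S_{\eta'}$ are thus independent, bounded by $1/\log K$, and have mean at most $K^{-11/10+o(1)}$. It follows that $\E\exp(\log K\sum_je_j)\le2$, so $\mathbb P(\sum_je_j>3)\le2K^{-3}$. A union bound over the $O(K^2)$ grid points, and \eqref{eq:margin} with $C_0=6$, complete the proof.
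\end{proof}

\end{document}
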